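\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}_{\mathcal G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Lobj}{\mathcal{L}}

\title{Near-Optimal Offline Learning for Public-Private Information Games under Unilateral Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning from logged play in a zero-sum contextual game with $M$ public contexts, in which the players have $X$ and $Y$ private types and $A$ and $B$ actions. Under a unilateral coverage coefficient $C^\star$, Liu, Chen, Wang and Simchi-Levi reach exploitability $\varepsilon$ with $\tilde O(C^\star MX^2Y^2AB/\varepsilon^2)$ samples, for deterministic rewards and after a burn-in. We show that $O(C^\star M(XA+Y\log 2B)/\varepsilon^2)$ samples suffice when the unknown logging policies respect the information constraints. The bound allows noisy rewards, needs no burn-in, and can be far smaller than the number of states. Arbitrary loggers cost an additional $O(C^\star MXYA/\varepsilon)$ samples. With deterministic rewards, coverage disappears from the $1/\varepsilon^2$ term. We prove lower bounds that match all three rates up to logarithmic factors, in explicit parameter ranges.
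\end{abstract}

\section{Introduction}

Offline learning asks for a good policy when the only evidence is a log of someone else's decisions. In a zero-sum game the policy must also withstand an opponent who may steer play away from the log. Unilateral coverage, which requires the data to cover every one-player deviation from an equilibrium, makes this possible \citep{cui2022offline}. When both players observe the state, the sample complexity is linear in the number of states \citep{cui2022provably,yan2022}.

In auctions and negotiations each player also holds private information. \citet{liu2026} formulated the offline problem for such games. A state consists of one of $M$ public contexts, one of $X$ types for Player~1 and one of $Y$ types for Player~2, so there are $S=MXY$ states. With $A$ and $B$ actions and deterministic rewards, their main result (Theorem~4.1) bounds the exploitability, with probability $1-\delta$, by
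\begin{equation}\label{eq:old}
\bigl(8+2\sqrt{2XY}\bigr)\sqrt{\frac{C^\star SAB\,\log(4SAB/\delta)}{n}},
\qquad\text{provided } n\ge \frac{8\log(2SAB/\delta)}{d_{\min}} .
\end{equation}
Here $C^\star$ is the coverage coefficient and $d_{\min}$ is the smallest positive logged probability.

This bound pays for estimating the reward and the belief at every pair of types. A policy, however, depends on only one type. We show that the sample complexity can be additive in the two type spaces, and that whether it is depends on what the \emph{logging} policies observed. Our contributions are as follows; Table~\ref{tab:rates} lists the rates.

\begin{itemize}[leftmargin=*]
\item \textbf{Additive Sample Complexity.} If each logged player acted on its own observation, a single concave program achieves exploitability $O\bigl(\sqrt{C^\star(MXA+MY\log 2B+\log(1/\delta))/n}\bigr)$ for every $n$. Rewards may be noisy, and neither the logging policies nor $C^\star$ need be known. With $K$ types per player, the dependence of the sample size on $K$ falls from $K^4$ to $K$.
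\item \textbf{Arbitrary Loggers and Deterministic Rewards.} For arbitrary loggers the exploitability grows by only $O(C^\star SA/n)$. For deterministic rewards, the $n^{-1/2}$ term does not involve $C^\star$ at all.
\item \textbf{Matching Lower Bounds.} Each term in these rates is necessary up to logarithms. In particular, with $K$ types per player, arbitrary loggers require nearly $K^2$ samples.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Rewards & Logger & Samples for exploitability $\varepsilon$\\
\midrule
\citet{liu2026} & deterministic & arbitrary & $C^\star MX^2Y^2AB/\varepsilon^2+1/d_{\min}$\\
Theorem~\ref{thm:main}(a) & noisy & decentralized & $C^\star M(XA+Y)/\varepsilon^2$\\
Theorem~\ref{thm:main}(b) & noisy & arbitrary & $C^\star M(XA+Y)/\varepsilon^2+C^\star MXYA/\varepsilon$\\
Theorem~\ref{thm:det} & deterministic & arbitrary & $M(X+Y)/\varepsilon^2+C^\star MXYA/\varepsilon$\\
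\bottomrule
\end{tabular}
\caption{Sample complexity up to logarithmic factors. The last three rows are tight in the parameter ranges of Theorem~\ref{thm:lower}.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

We use the model of \citet{liu2026}, extended to noisy rewards. A state $s=(c,x,y)$ is drawn from an unknown distribution $\rho$. The players choose actions $a\in[A]$ and $b\in[B]$, and Player~2 pays Player~1 a reward with mean $r(s,a,b)\in[-1,1]$.

\subsection{Information Constraints and the Exploitability Gap}

Player~1 observes $u=(c,x)$ and Player~2 observes $v=(c,y)$. The numbers of possible observations are
\[
I=MX,\qquad J=MY .
\]
Whenever $s$ appears together with $u$ or $v$, these are the observations at $s$. The prescriptive policy classes $\Pi_1$ and $\Pi_2$ consist of all kernels $\pi(a\mid u)$ and $\nu(b\mid v)$. A \emph{pure} policy is a deterministic one, and we write its action as $\nu(v)$. Define
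\[
V(\pi,\nu)=\sum_{s,a,b}\rho(s)\pi(a\mid u)\nu(b\mid v)\,r(s,a,b),\qquad
\Gap(\pi)=\max_{\pi'}\min_\nu V(\pi',\nu)-\min_\nu V(\pi,\nu).
\]
Every policy is a mixture of pure policies, so the minima are attained at pure $\nu$.

\subsection{Offline Data and Logging Models}

The dataset consists of $n$ i.i.d.\ tuples $(s_k,a_k,b_k,R_k)$. Here $s_k\sim\rho$, the pair $(a_k,b_k)$ is drawn from an unknown logger $\mu(\cdot,\cdot\mid s_k)$, and $R_k\in[-1,1]$ has conditional mean $r(s_k,a_k,b_k)$. The logger is \emph{decentralized} if
\[
\mu(a,b\mid s)=\mu_1(a\mid u)\,\mu_2(b\mid v),
\]
as happens when the log records two players of the game itself. An \emph{arbitrary} logger may see the whole state and correlate the actions. Rewards are \emph{deterministic} if $R_k=r(s_k,a_k,b_k)$. The private types may be correlated in any way.

\subsection{Unilateral Prescriptive Coverage}

With the convention $0/0=0$, let
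\[
C_1(\pi)=\max_{\rho(s)>0,\,a,\,b}\frac{\pi(a\mid u)}{\mu(a,b\mid s)},\qquad
C_2(\nu)=\max_{\rho(s)>0,\,a,\,b}\frac{\nu(b\mid v)}{\mu(a,b\mid s)} .
\]
Let $C^\star$ be the minimum of $\max\{C_1(\pi),C_2(\nu)\}$ over Nash equilibria $(\pi,\nu)$. This is the coefficient $C^\star_{\mathrm{Pres}}$ of \citet{liu2026}: the prior cancels in their density ratio, and the deviator maximizes that ratio by putting unit mass on one action. We assume $C^\star<\infty$. Note that $C^\star\ge1$.

\section{Offline Learning with Empirical Propensities}

\subsection{Empirical Estimators and Pessimistic Objective}

Our algorithm estimates the logger instead of the reward and the belief. Let $N(\cdot)$ count the samples that agree with its arguments. At observed states define
\[
q_{\rm dec}(a,b\mid s)=\frac{N(u,a)}{N(u)}\cdot\frac{N(v,b)}{N(v)},\qquad
q_{\rm joint}(a,b\mid s)=\frac{N(s,a,b)}{N(s)} .
\]
For either choice of $q$, put $Z_k=(1+R_k)/2$ and $W_k=Z_k/q(a_k,b_k\mid s_k)$. The denominator is always positive. Given $\delta\in(0,1)$, let
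\[
\Lambda=IA\log4+J\log(2B)+\log(5/\delta).
\]
For $\pi\in\Pi_1$ and a scale $\tau>0$, the pessimistic objective is
\begin{equation}\label{eq:obj}
\Lobj(\pi,\tau)=\frac1n\sum_v\ \min_{b\in[B]}\sum_{k:\,v_k=v,\ b_k=b}\tau\log\Bigl(1+\frac{\pi(a_k\mid u_k)W_k}{\tau}\Bigr)-\frac{8\Lambda\tau}{n},
\end{equation}
and $\Lobj(\pi,0)=0$. The logarithm is the smoothing of \citet{sakhi2024}. The sum of minima equals the minimum over pure opponent policies.

\begin{algorithm}[h]
\caption{Empirical-Propensity Pessimism (EPP)}\label{alg:epp}
\begin{algorithmic}[1]
\Require Dataset, confidence parameter $\delta$, estimator $q\in\{q_{\rm dec},q_{\rm joint}\}$.
\State \textbf{Estimate Propensities:} compute $q$ and the weights $W_k$ from the whole dataset.
\State \textbf{Optimize:} find a maximizer $(\hat\pi,\hat\tau)$ of $\Lobj$ over $\Pi_1\times[0,\infty)$.
\Ensure The policy $\hat\pi$.
\end{algorithmic}
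\end{algorithm}

Each summand in \eqref{eq:obj} is the perspective of a concave function, so $\Lobj$ is jointly concave in its $IA+1$ variables. It is continuous and tends to $-\infty$ as $\tau\to\infty$, uniformly in $\pi$, so a maximizer exists.

\subsection{Sample Complexity Analysis}

\begin{theorem}[Additive Exploitability Bound]\label{thm:main}
For every $n\ge1$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item For a decentralized logger, Algorithm~\ref{alg:epp} with $q_{\rm dec}$ satisfies
\[
\Gap(\hat\pi)\le32\sqrt{\frac{C^\star\Lambda}{n}} .
\]
\item For an arbitrary logger, Algorithm~\ref{alg:epp} with $q_{\rm joint}$ satisfies
\[
\Gap(\hat\pi)\le32\sqrt{\frac{C^\star\Lambda}{n}}+\frac{16\,C^\star SA}{n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\Gap\le2$, part (b) implies a bound of order $\sqrt{C^\star(SA+\Lambda)/n}$. It therefore improves \eqref{eq:old} by a factor of order at least $\sqrt{XY}$ for all parameter values, under weaker hypotheses.

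Running the algorithm once for each player bounds the Nash gap. For decentralized loggers,
\begin{equation}\label{eq:nash}
\max_\pi V(\pi,\hat\nu)-\min_\nu V(\hat\pi,\nu)=O\Bigl(\sqrt{C^\star\bigl(IA+JB+\log(1/\delta)\bigr)/n}\Bigr).
\end{equation}

\paragraph{Proof Sketch.}
First, we condition on the states and on the counts that define $q$. The logged actions are then random permutations within groups, and $q$ is \emph{exactly} the conditional law of each action pair. The samples are no longer independent, but a permanent inequality of \citet{carlen2006} recovers their exponential moment bounds at the cost of a factor two (Lemma~\ref{lem:decouple}).

Second, we show that $\Lobj$ is pessimistic for all policies and scales at once (Lemma~\ref{lem:pess}). Against a pure opponent, the estimation error is at most a sum of $IA$ concave functions of one variable. Concavity reduces each supremum to a dyadic grid along which the exponential moments are summable. Each coordinate thus costs a constant, with no factor of $\log n$.

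Third, we bound the pessimism at one equilibrium policy. Its weights are at most $4C^\star$ wherever $q\ge\mu/4$. The remaining mass is of order $C^\star/n$ times the number of relevant estimated propensities (Lemma~\ref{lem:mass}). That number is $IA+J$ for $q_{\rm dec}$ and $SA$ for $q_{\rm joint}$.

\subsection{Deterministic Rewards}

With deterministic rewards, one visit reveals an entry. Let $\hat r(s,a,b)$ be the logged reward if $N(s,a,b)>0$, and $-1$ otherwise. Let $\tilde\pi$ be a maximin policy of the game with reward $\hat r$ and the empirical state distribution. This is the linear program of \citet{liu2026} with the bonus removed from visited entries. Put
\[
\Lambda_0=I\log A+J\log(2B)+\log(5/\delta)\le\Lambda .
\]

\begin{theorem}[Coverage-Free Leading Term]\label{thm:det}
For deterministic rewards, an arbitrary logger and every $n\ge1$, with probability at least $1-\delta$,
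\[
\Gap(\tilde\pi)\le3\sqrt{\frac{\Lambda_0}{n}}+\frac{16\,C^\star(SA+\Lambda_0)}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:det}.

\section{Minimax Lower Bounds}

\begin{theorem}[Necessity of Each Term]\label{thm:lower}
There is a universal constant $\kappa>0$ with the following property. Fix $M,X,Y,n\ge1$ and $A,B\ge2$, and let $\ell=\log(2AY)$. In each case below, for every learner there is an instance of the stated kind with $C^\star\le C$ on which, with probability at least $\kappa$,
\[
\Gap(\hat\pi)\ge\kappa\min\{1/\ell,\ \varepsilon_n\}.
\]
\begin{enumerate}[label=(\alph*)]
\item Noisy rewards, a decentralized logger, $C\ge6\max\{A,B\}$, and $\varepsilon_n=\sqrt{CIA/(n\log 2A)}$.
\item Noisy rewards, a decentralized logger, $C\ge3AB$, and $\varepsilon_n=\sqrt{CJ/(n\log2Y)}$.
\item Deterministic rewards, an arbitrary logger, $Y\ge20\log(8A)$, $C\ge6\max\{A,B,4\ell^2\}$, and $\varepsilon_n=CSA/(n\ell)$.
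\item Deterministic rewards, the uniform logger, $X,Y\ge2$, $C\ge AB$, and $\varepsilon_n=\sqrt{(I+J/\log2Y)/n}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Up to logarithms, (a) and (b) match Theorem~\ref{thm:main}(a), parts (a)--(c) match Theorem~\ref{thm:main}(b), and (c) and (d) match Theorem~\ref{thm:det}. Part (a), applied to each player, also matches \eqref{eq:nash}. For bounded action sets and a small constant $\delta$, that match is up to a constant factor.

\paragraph{Proof Sketch.}
We give Player~2 a single consequential action, the \emph{attack}. In (a), about half of Player~1's actions are slightly vulnerable to it, and it is rarely logged. In (b), Player~1 chooses between a safe action and a risky one, whose value is a nonsmooth average over the opponent's types. In (c), the logger never attacks where an action is vulnerable. Moment matching makes such entries indistinguishable from entries that are merely rare. In (d), the uncertainty is moved from the rewards into the belief.

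\section{Related Work}

\paragraph{Offline Learning for Two-Player Zero-Sum Games.}
The model, the coverage coefficient and the bound \eqref{eq:old} are due to \citet{liu2026}, which is the closest work. For fully observed Markov games, \citet{cui2022offline} obtained $\tilde O(C^\star SAB/\varepsilon^2)$ samples, suppressing horizon factors. \citet{cui2022provably} and \citet{yan2022} reduced $AB$ to $A+B$. We follow the former in applying pessimism to whole strategies. The latter prove minimax optimality, up to logarithms, for a smaller clipped coefficient, and our instance (a) is similar in spirit to their lower bound. These rates are linear in the number of states, which Theorem~\ref{thm:main}(a) is not. When $X=Y=1$, Theorem~\ref{thm:main}(b) gives the one-stage rate $C^\star S(A+B)/\varepsilon^2$ for the Nash gap without logarithmic factors. It does not cover longer horizons or the clipped coefficient.

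\paragraph{Online Learning with Imperfect Information.}
A learner who controls exploration can find an equilibrium of an extensive-form game with a number of episodes additive in the players' information-set--action counts \citep{bai2022,fiegel2023}. Bound \eqref{eq:nash} is an offline counterpart for one-stage games.

\paragraph{Pessimistic Importance Weighting.}
\citet{gabbianelli2024} exploit the asymmetric tails of regularized importance weights. The transform $\log(1+\cdot)$ and its one-sided concentration come from \citet{sakhi2024}. Optimizing its scale is an idea from empirical likelihood and betting bounds \citep{karampatziakis2020,ryu2025}. These methods use known propensities. Conditioning on sufficient statistics to turn unknown propensities into a permutation law goes back to \citet{rosenbaum1984}. Our additions are the combination of that conditioning with the permanent inequality, and the uniform bound of Lemma~\ref{lem:pess}.

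\paragraph{Moment Matching.}
Our lower bounds use the priors of \citet{cai2011}, which build on \citet{lepski1999}, and a Chebyshev construction of the kind used by \citet{wu2019} for support size estimation. For estimating one treatment effect with $d$ discrete covariate values, \citet{zeng2024} prove a bias of order $d/n$ and a lower bound of order $d/(n\log n)$. The term $C^\star SA/n$ is the analogue for equilibrium learning.

\section{Conclusion}

When the logged players obey the information constraints of the game, offline learning costs a number of samples additive in their type spaces. The product of the type spaces is unavoidable for arbitrary loggers, but it enters only at order $1/\varepsilon$. One case remains open. For deterministic rewards together with a decentralized logger, Theorems~\ref{thm:main}(a) and~\ref{thm:det} both apply and Theorem~\ref{thm:lower}(d) matches the leading term as $n\to\infty$, but we have not determined the optimal dependence on $C^\star$ at smaller $n$. We also do not treat function approximation or multi-stage games.

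\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix an equilibrium policy $\pi^\star$ with $C_1(\pi^\star)\le C^\star$. In this subsection and the next, $\nu$ ranges over the $B^J$ pure policies. Write $z=(1+r)/2\in[0,1]$, $U=(1+V)/2$, and
\[
U_n(\pi,\nu)=\frac1n\sum_{k}\sum_a\pi(a\mid u_k)\,z(s_k,a,\nu(v_k)).
\]
Hoeffding's inequality and a union bound over the $A^IB^J$ pure pairs show that, with probability at least $1-\delta/5$,
\begin{equation}\label{eq:hoeff}
|U_n(\pi,\nu)-U(\pi,\nu)|\le\sqrt{\Lambda_0/(2n)}\qquad\text{for all }\pi\in\Pi_1\text{ and all }\nu .
\end{equation}
The bound extends from pure to mixed $\pi$ by linearity.

Let $\mathcal G$ be the finite $\sigma$-field generated by $s_1,\dots,s_n$ and the counts that define $q$. These are $N(u,a)$ and $N(v,b)$ in case (a), and $N(s,a,b)$ in case (b). Write $\EG$ for conditional expectation given $\mathcal G$.

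We use Theorem~1.1 of \citet{carlen2006} in their form (1.4). If $\sigma$ is a uniform permutation of $[N]$ and $g_1,\dots,g_N:[N]\to[0,\infty)$, then
\begin{equation}\label{eq:cll}
\E\prod_{k=1}^Ng_k(\sigma(k))\le\prod_{k=1}^N\bigl(\E\,g_k(\sigma(k))^2\bigr)^{1/2}.
\end{equation}

\begin{lemma}[Conditional Decoupling]\label{lem:decouple}
Given $\mathcal G$, the pair $(a_k,b_k)$ has law $q(\cdot,\cdot\mid s_k)$. For any $\mathcal G$-measurable choice of bounded nonnegative functions $f_k$,
\[
\EG\prod_k\sqrt{f_k(a_k,b_k,Z_k)}\le\prod_k\sqrt{\EG f_k(a_k,b_k,Z_k)} .
\]
\end{lemma}

\begin{proof}
Given all states and actions, the rewards are independent and keep their original laws. Let $F_k(a,b)$ be the mean of $f_k(a,b,Z)$ under the reward law at $(s_k,a,b)$. By Jensen's inequality, the left side is at most $\EG\prod_k\sqrt{F_k(a_k,b_k)}$.

In case (b), given the states, the action pairs in each group $\{k:s_k=s\}$ are i.i.d., and the groups are independent. Given also the counts, each group is an independent uniform permutation of a fixed list. This gives the marginal law, and \eqref{eq:cll} applied in each group gives the inequality.

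In case (a), the sequences $(a_k)$ and $(b_k)$ are independent given the states. They remain independent given $\mathcal G$, because each family of counts depends on only one of them. The first sequence is uniformly and independently permuted within the groups $\{k:u_k=u\}$, and the second within the groups $\{k:v_k=v\}$. This gives the marginal law $q_{\rm dec}$. Let $\E_a$ and $\E_b$ integrate over the two sequences. Applying \eqref{eq:cll} first to $(a_k)$ and then to $(b_k)$ gives
\[
\E_b\E_a\prod_k\sqrt{F_k(a_k,b_k)}\le\E_b\prod_k\sqrt{\E_aF_k(a_k,b_k)}\le\prod_k\sqrt{\E_b\E_aF_k(a_k,b_k)} .\qedhere
\]
\end{proof}

\begin{lemma}[Uniform Pessimism]\label{lem:pess}
With probability at least $1-\delta/5$, we have $\Lobj(\pi,\tau)\le\min_\nu U_n(\pi,\nu)$ for all $\pi\in\Pi_1$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
Condition on $\mathcal G$ and fix $\nu$. For each of the $IA$ coordinates $i=(u,a)$, define
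\[
w_{k,i}=W_k\one\{u_k=u,\ a_k=a,\ b_k=\nu(v_k)\},\quad
m_i=\sum_k\EG w_{k,i},\quad
H_i(t)=\sum_k\log(1+tw_{k,i})-tm_i .
\]
We will show that
\begin{equation}\label{eq:mgf}
\EG\exp\Bigl(\frac18\sum_i\sup_{t\ge0}H_i(t)\Bigr)\le4^{IA}.
\end{equation}
If $m_i=0$ then $H_i\equiv0$ almost surely, so we discard such coordinates.

\textbf{Step 1: a base scale.} For $\zeta\ge0$ let
\[
\phi(\zeta)=1+\frac\zeta2-\sqrt{1+\zeta}=\frac{\zeta^2}{2(1+\sqrt{1+\zeta})^2}\ge\frac{\zeta^2}{8+4\zeta}.
\]
The function $g_i(t)=\sum_k\EG\phi(tw_{k,i})$ is continuous, convex and unbounded, and $g_i(0)=0$. Choose a $\mathcal G$-measurable $t_i>0$ with $g_i(t_i)=1$. Convexity gives $g_i(2^jt_i)\ge2^j$ for all integers $j\ge0$.

\textbf{Step 2: reduction to a grid.} Put
\[
T_{i,-1}=2H_i(t_i)-H_i(2t_i),\qquad T_{i,j}=2H_i(2^jt_i)\quad(j\ge0).
\]
The function $H_i$ is concave and $H_i(0)=0$, so $T_{i,-1}\ge0$. If $t'=2^jt_i$ and $t\in[t',2t']$, then $H_i(t)\le(t/t')H_i(t')\le\max\{0,T_{i,j}\}$. On $[0,t_i]$, the function $H_i$ lies below the line through its values at $t_i$ and $2t_i$. That line equals $T_{i,-1}$ at $0$ and $H_i(t_i)\le\max\{0,T_{i,0}\}$ at $t_i$. Hence
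\[
\sup_{t\ge0}H_i(t)\le\sup_{j\ge-1}T_{i,j}.
\]

\textbf{Step 3: product bounds.} Let $e_{-1}=2$ and $e_j=-2^j$ for $j\ge0$. We exhibit constants $\alpha_{i,j}$ and functions $\chi_{i,j}\ge0$ with $\chi_{i,j}(0)=0$ such that
\begin{equation}\label{eq:prod}
e^{T_{i,j}/4}\le e^{-\alpha_{i,j}}\prod_k\bigl(1+\chi_{i,j}(w_{k,i})\bigr),\qquad
\sum_k\EG\chi_{i,j}(w_{k,i})-\alpha_{i,j}\le e_j .
\end{equation}
For $j\ge0$ let $t=2^jt_i$, $\alpha_{i,j}=tm_i/2$ and $\chi_{i,j}(w)=\sqrt{1+tw}-1=tw/2-\phi(tw)$. The first relation is then an equality, and the left side of the second is $-g_i(t)\le-2^j$.

For $j=-1$, write $\zeta_k=t_iw_{k,i}$. The linear terms in $T_{i,-1}$ cancel, so
\[
e^{T_{i,-1}/4}=\prod_k\Bigl(1+\frac{\zeta_k^2}{1+2\zeta_k}\Bigr)^{1/4}\le\prod_k\Bigl(1+\frac{\zeta_k^2}{4+8\zeta_k}\Bigr)\le\prod_k\bigl(1+2\phi(\zeta_k)\bigr).
\]
Take $\alpha_{i,-1}=0$ and $\chi_{i,-1}(w)=2\phi(t_iw)$, and use $g_i(t_i)=1$.

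\textbf{Step 4: summation.} Fix an index $j_i\ge-1$ for each $i$. For each $k$, at most one $w_{k,i}$ is nonzero. Therefore
\[
\prod_i\bigl(1+\chi_{i,j_i}(w_{k,i})\bigr)=1+\sum_i\chi_{i,j_i}(w_{k,i})=:f_k .
\]
Lemma~\ref{lem:decouple}, the inequality $1+\zeta\le e^\zeta$ and \eqref{eq:prod} give
\[
\EG\exp\Bigl(\frac18\sum_iT_{i,j_i}\Bigr)\le\exp\Bigl(-\frac12\sum_i\alpha_{i,j_i}\Bigr)\prod_k\sqrt{\EG f_k}\le\prod_ie^{e_{j_i}/2}.
\]
Sum over all choices of $(j_i)$ and use Step~2. Since $e+\sum_{j\ge0}\exp(-2^{j-1})<3.85$, this proves \eqref{eq:mgf}.

\textbf{Step 5: conclusion.} By Markov's inequality and a union bound, $\sum_i\sup_tH_i(t)\le8\Lambda$ holds for all $\nu$, except with probability at most $B^J4^{IA}e^{-\Lambda}\le\delta/5$. By the marginal law in Lemma~\ref{lem:decouple},
\[
m_{(u,a)}=\sum_{k:\,u_k=u}z(s_k,a,\nu(v_k))\,\one\{q(a,\nu(v_k)\mid s_k)>0\},
\]
so $\sum_{u,a}\pi(a\mid u)m_{(u,a)}\le nU_n(\pi,\nu)$. Evaluate $H_{(u,a)}$ at $t=\pi(a\mid u)/\tau$, sum over $(u,a)$ and multiply by $\tau$. This yields
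\[
\sum_{k:\,b_k=\nu(v_k)}\tau\log\bigl(1+\pi(a_k\mid u_k)W_k/\tau\bigr)-8\Lambda\tau\le nU_n(\pi,\nu).
\]
Minimizing over $\nu$ proves the lemma for $\tau>0$. For $\tau=0$ it holds because $U_n\ge0$.
\end{proof}

We next bound the mass that $\pi^\star$ places on underestimated propensities,
\[
\Delta=\max_\nu\frac1n\sum_k\sum_a\pi^\star(a\mid u_k)\,\one\bigl\{q(a,\nu(v_k)\mid s_k)<\tfrac14\mu(a,\nu(v_k)\mid s_k)\bigr\}.
\]

\begin{lemma}[Undersampled Mass]\label{lem:mass}
With probability at least $1-2\delta/5$, we have $\Delta\le16C^\star\Lambda/n$ in case (a), and $\Delta\le8C^\star(SA+\Lambda_0)/n$ in case (b).
\end{lemma}

\begin{proof}
Suppose that independent trials each fall into at most one of $K$ cells, and that cell $j$ has count $N_j$ with mean $m_j$. Then, with probability at least $1-\delta'$,
\begin{equation}\label{eq:count}
\sum_jm_j\one\{N_j<m_j/2\}\le8\bigl(K\log2+\log(1/\delta')\bigr).
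\end{equation}
Indeed, consider a set of cells whose total mean $m$ exceeds the right side. By the Chernoff bound, its total count is below $m/2$ with probability at most $e^{-m/8}\le2^{-K}\delta'$. Take a union bound over such sets, and apply it to $\{j:N_j<m_j/2\}$. We use \eqref{eq:count} conditionally on the states.

\emph{Case (b).} Fix $\nu$ and use the $SA$ cells $(s,a,\nu(v))$, whose means are $N(s)\mu(a,\nu(v)\mid s)$. A cell contributes to $n\Delta$ only if its count is below half its mean. Its contribution is then $N(s)\pi^\star(a\mid u)$, which is at most $C^\star$ times its mean. Apply \eqref{eq:count} with $\delta'=\delta/(5B^J)$ and take a union bound over $\nu$.

\emph{Case (a).} If $q(a,b\mid s)<\mu(a,b\mid s)/4$, then $N(u,a)<N(u)\mu_1(a\mid u)/2$ or $N(v,b)<N(v)\mu_2(b\mid v)/2$. At every observed state, coverage gives $\pi^\star(a\mid u)\le C^\star\mu_1(a\mid u)\mu_2(b\mid v)$. Hence $\pi^\star(a\mid u)\le C^\star\mu_1(a\mid u)$. Summing the coverage inequality over $a$ also gives $1\le C^\star\mu_2(b\mid v)$. With $m_{u,a}=N(u)\mu_1(a\mid u)$ and $m_{v,b}=N(v)\mu_2(b\mid v)$, we obtain
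\[
\frac{n\Delta}{C^\star}\le\sum_{u,a}m_{u,a}\one\{N(u,a)<m_{u,a}/2\}+\max_\nu\sum_vm_{v,\nu(v)}\one\{N(v,\nu(v))<m_{v,\nu(v)}/2\}.
\]
Apply \eqref{eq:count} to the first sum with $K=IA$ and $\delta'=\delta/5$. Apply it to the second, for each $\nu$, with $K=J$ and $\delta'=\delta/(5B^J)$. Each sum is at most $8\Lambda$.
\end{proof}

\begin{lemma}[Pessimism at the Equilibrium]\label{lem:comp}
Let $\tau^\star=\sqrt{2C^\star n/(5\Lambda)}$. With probability at least $1-\delta/5$,
\[
\Lobj(\pi^\star,\tau^\star)\ge\min_\nu U_n(\pi^\star,\nu)-\Delta-13\sqrt{C^\star\Lambda/n}.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal G$, fix $\nu$, write $\tau=\tau^\star$, and put
\[
\xi_k=\pi^\star(a_k\mid u_k)W_k\,\one\bigl\{b_k=\nu(v_k),\ q(a_k,b_k\mid s_k)\ge\tfrac14\mu(a_k,b_k\mid s_k)\bigr\}.
\]
Coverage gives $0\le\xi_k\le4C^\star$. Also $\EG\xi_k\le1$, so $\EG\xi_k^2\le4C^\star$. Wherever $\pi^\star(a\mid u_k)>0$, coverage forces $\mu>0$, so there $q\ge\mu/4$ implies $q>0$. Therefore
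\[
\sum_k\EG\xi_k\ge n\bigl(U_n(\pi^\star,\nu)-\Delta\bigr).
\]
Apply Lemma~\ref{lem:decouple} to $f_k=(1+\xi_k/\tau)^{-1}\le1-\xi_k/\tau+\xi_k^2/\tau^2$. This gives
\[
\EG\exp\Bigl(-\frac12\sum_k\log(1+\xi_k/\tau)\Bigr)\le\exp\Bigl(-\frac1{2\tau}\sum_k\EG\xi_k+\frac{2C^\star n}{\tau^2}\Bigr).
\]
By Markov's inequality, except with probability at most $B^Je^{-\Lambda}\le\delta/5$, every $\nu$ satisfies
\[
\sum_k\tau\log(1+\xi_k/\tau)\ge n\bigl(U_n(\pi^\star,\nu)-\Delta\bigr)-\frac{4C^\star n}{\tau}-2\Lambda\tau .
\]
Removing the condition $q\ge\mu/4$ from $\xi_k$ only increases the left side. After subtracting the penalty in \eqref{eq:obj}, the loss beyond $\Delta$ is $4C^\star/\tau+10\Lambda\tau/n=2\sqrt{40\,C^\star\Lambda/n}\le13\sqrt{C^\star\Lambda/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon=\sqrt{C^\star\Lambda/n}$. Since $\Gap\le2$, we may assume $\epsilon\le1/16$. With probability at least $1-\delta$, the bound \eqref{eq:hoeff} and Lemmas~\ref{lem:pess}--\ref{lem:comp} all hold. Then
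\[
\min_\nu U_n(\hat\pi,\nu)\ge\Lobj(\hat\pi,\hat\tau)\ge\Lobj(\pi^\star,\tau^\star)\ge\min_\nu U_n(\pi^\star,\nu)-\Delta-13\epsilon .
\]
Applying \eqref{eq:hoeff} at both ends gives $\Gap(\hat\pi)/2\le(13+\sqrt2)\epsilon+\Delta\le15\epsilon+\Delta$. In case (a), $\Delta\le16\epsilon^2\le\epsilon$. In case (b), $\Delta\le8C^\star SA/n+8\epsilon^2\le8C^\star SA/n+\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
Define $\hat U$ like $U_n$, with $(1+\hat r)/2$ in place of $z$. Then $\tilde\pi$ maximizes $\min_\nu\hat U(\cdot,\nu)$, and $\hat U\le U_n$. Take $q=q_{\rm joint}$. An unvisited entry $(s_k,a,b)$ with $\pi^\star(a\mid u_k)>0$ has $q=0<\mu/4$. Hence $\hat U(\pi^\star,\nu)\ge U_n(\pi^\star,\nu)-\Delta$ for all $\nu$, and so
\[
\min_\nu U_n(\tilde\pi,\nu)\ge\min_\nu U_n(\pi^\star,\nu)-\Delta .
\]
By \eqref{eq:hoeff}, $\Gap(\tilde\pi)\le2\sqrt{2\Lambda_0/n}+2\Delta$. Case (b) of Lemma~\ref{lem:mass} completes the proof.
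\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Each part draws the instance from a prior. A lower bound on a probability under the prior then holds for some fixed instance. We write $\gtrsim$ for inequality up to a universal constant, and $\mathrm{TV}$ for total variation distance. The action $b=1$ is the \emph{attack}.

We pass from expectations to probabilities by the Paley--Zygmund inequality. For $G\ge0$ and $\kappa_1,\epsilon>0$,
\begin{equation}\label{eq:pz}
\E G\ge\kappa_1\epsilon,\quad\E G^2\le2\epsilon^2\quad\Longrightarrow\quad\Pr(G\ge\kappa_1\epsilon/2)\ge\kappa_1^2/8 .
\end{equation}
If $N$ is binomial with mean $m$, then $\E\binom Nj\le m^j/j!$. Thus, for an integer $L\ge1$ and $\zeta\ge0$ with $m\zeta\le L/8$,
\begin{equation}\label{eq:tail}
\E\sum_{j>L}\binom Nj\zeta^j\le\sum_{j>L}\Bigl(\frac{eL}{8j}\Bigr)^j\le2^{-L}.
\end{equation}

Parts (a) and (c) use random \emph{labels}. Split the actions of Player~1 into $\lfloor A/2\rfloor$ pairs. Independently for each $u$ and each pair, a fair coin labels one action \emph{good} and the other \emph{bad}. A leftover action is bad. Let $\pi^\star$ be uniform on the good actions, so that $\pi^\star(a\mid u)\le3/A$. Let $\nu^\star$ be uniform on $\{2,\dots,B\}$.

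\subsubsection{Part (a): the learner's types and actions}

\begin{proof}
\textbf{Step 1: the instance.} Put
\[
\beta=3/C,\qquad m=\frac{n\beta}{IA},\qquad\lambda=\log(2A),\qquad\eta=\min\Bigl\{\frac1{2\lambda},\frac1{\sqrt{10m\lambda}}\Bigr\}.
\]
Let $\rho$ and $\mu_1$ be uniform. Let $\mu_2$ attack with probability $\beta$ and otherwise choose uniformly among the remaining actions. Without an attack the reward is $0$. Under an attack it is a random sign, with mean $0$ for a good action and $-\eta$ for a bad one.

Since $V(\pi^\star,\cdot)=V(\cdot,\nu^\star)=0$, the pair $(\pi^\star,\nu^\star)$ is an equilibrium. Since $\beta\le1/(2B)$, every action has $\mu_2$-probability at least $\beta$. Thus $C_1(\pi^\star)\le3/\beta=C$ and $C_2(\nu^\star)=A/(1-\beta)\le C$. Always attacking is a best response, so
\[
\Gap(\pi)=\frac\eta I\sum_u\pi(\text{bad}\mid u)\le\eta .
\]

\textbf{Step 2: the posterior.} The likelihood factorizes over observations and pairs. Fix $u$ and a pair. The posterior log-odds $\Gamma$ of its label is a sum of terms $\omega=\pm\log(1-\eta R_k)$, one for each logged attack on that pair at $u$. Each round is such an attack with probability $2m/n$.

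Condition on the labels. We have $|\omega|\le2\eta\le1/\lambda$. The mean of $\log(1-\eta R_k)$ lies in $[-\eta^2,0]$ for a good action and in $[0,\eta^2]$ for a bad one. The inequality $e^\zeta\le1+\zeta+\zeta^2$ on $[-1,1]$ and $\lambda\ge1$ give $\E e^{\pm\lambda\omega}\le1+5\lambda^2\eta^2$. Hence
\[
\E e^{\pm\lambda\Gamma}\le\exp(10m\lambda^2\eta^2)\le e^\lambda,\qquad\Pr(|\Gamma|>2)\le2e^{-\lambda}=1/A .
\]
With probability at least $1/2$, all pairs at $u$ have $|\Gamma|\le2$. Every action at $u$ is then bad with posterior probability at least $1/(1+e^2)$. So $\E\Gap(\hat\pi)\ge\eta/(2+2e^2)$. Apply \eqref{eq:pz}, noting that $\eta\gtrsim\min\{1/\ell,\varepsilon_n\}$.
\end{proof}

\subsubsection{Part (b): the opponent's types}

We use Lemma~1 of \citet{cai2011}, together with Bernstein's asymptotic for polynomial approximation of $|\theta|$ quoted there. For every even $L\ge2$, there are symmetric probability measures $P_0,P_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy $\E_{P_1}|\theta|-\E_{P_0}|\theta|\gtrsim1/L$.

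Write $\theta_-=\max\{-\theta,0\}$ and $h_\sigma=\E_{P_\sigma}\theta_-=\E_{P_\sigma}|\theta|/2$. Put $h=(h_0+h_1)/2$ and $\gamma=(h_1-h_0)/2\gtrsim1/L$. For $p\in[0,1]$ let $\psi(D,p)=\max\{D,0\}-pD$. This function is $1$-Lipschitz in $D$ and lies in $[0,|D|]$.

\begin{lemma}[A Hard Binary Decision]\label{lem:test}
There is a universal $K_0$ such that the following holds for $K\ge K_0$. Let $L=2\lceil\log_2(4K)\rceil$ and $\eta=\min\{1,\sqrt{L/(8m)}\}$. Independently for each context $c$, draw a fair bit $\sigma_c$ and then $\theta_{c,1},\dots,\theta_{c,K}$ i.i.d.\ from $P_{\sigma_c}$. Suppose that each of $n$ independent rounds selects at most one cell $(c,y)$, each cell with probability $m/n$, and reveals that cell and a random sign with mean $\eta\theta_{c,y}$. Let $p_c\in[0,1]$ be computed from these observations and independent randomness, and set
\[
D_c=h-\frac1K\sum_{y=1}^K(\theta_{c,y})_-,\qquad G=\frac\eta M\sum_c\psi(D_c,p_c).
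\]
Then $G\gtrsim\min\{1/L,\,1/\sqrt{mL}\}$ with probability at least $1/128$.
\end{lemma}

\begin{proof}
Condition on the selected cells. In a cell with $N$ signs $\omega_1,\dots,\omega_N$, their density with respect to uniform signs is
\[
\prod_i(1+\eta\theta\omega_i)=\sum_{E\subseteq[N]}(\eta\theta)^{|E|}\prod_{i\in E}\omega_i .
\]
Average over $\theta\sim P_0$ and over $\theta\sim P_1$. The terms with $|E|\le L$ agree, and higher moments differ by at most $2$. By Cauchy--Schwarz and Parseval, the two mixtures are within total variation $\bigl(\sum_{j>L}\binom Nj\eta^{2j}\bigr)^{1/2}$.

Given $\sigma_c$, the $K$ cells of context $c$ are independent of each other and of the other contexts. By Jensen's inequality and \eqref{eq:tail}, the laws of the data under $\sigma_c=0$ and $\sigma_c=1$ satisfy $\mathrm{TV}\le K2^{-L/2}\le1/4$.

Given $\sigma_c$, the variable $D_c$ has mean $(-1)^{\sigma_c}\gamma$ and variance at most $1/K$. Since $\gamma\gtrsim1/\log K$, we can choose $K_0$ so that $K^{-1/2}\le\gamma/8$. Then
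\[
\E\psi(D_c,p_c)\ge\frac\gamma2\bigl(\E[1-p_c\mid\sigma_c=0]+\E[p_c\mid\sigma_c=1]\bigr)-\frac\gamma8\ge\frac{3\gamma}8-\frac\gamma8=\frac\gamma4 .
\]
Also $\E G^2\le\eta^2\E D_c^2\le2\eta^2\gamma^2$. Apply \eqref{eq:pz} with $\epsilon=\eta\gamma$ and $\kappa_1=1/4$.
\end{proof}

\begin{proof}[Proof of part (b)]
If $Y<K_0$, the claim follows from part (a), because $3AB\ge6\max\{A,B\}$ and $IA/\log(2A)\ge M\ge J/K_0$.

Otherwise use Lemma~\ref{lem:test} with $K=Y$ and $m=n/(CJ)$. Let $\rho$ and $\mu_1$ be uniform. Let $\mu_2$ attack with probability $A/C\le1/B$ and otherwise choose uniformly among the remaining actions. Then $\mu\ge1/C$ everywhere, so $C^\star\le C$.

The action $a=1$ earns a random sign with mean $\eta\theta_{c,y}$ under an attack, and $0$ otherwise. Every other action always earns $-\eta h$. The dataset can be simulated from the observations in the lemma. With $p_c=X^{-1}\sum_x\hat\pi(1\mid c,x)$, the worst-case payoff of $\hat\pi$ in context $c$ is
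\[
\frac1Y\sum_y\min\{0,\eta\theta_{c,y}p_c\}-\eta h(1-p_c)=-\eta h+\eta p_cD_c .
\]
Hence $\Gap(\hat\pi)=G$. The lemma gives the claim, since $L=O(\log2Y)$.
\end{proof}

\subsubsection{Part (c): arbitrary loggers}

\begin{lemma}[Priors Hiding an Atom]\label{lem:cheb}
For every integer $L\ge2$ there are probability measures $Q_0$ on $[1,L^2]$ and $Q_1$ on $\{0\}\cup[1,L^2]$ whose moments agree up to order $L$, with $Q_1(\{0\})\ge1/3$.
\end{lemma}

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $L$ rescaled to $[1,L^2]$, with extremal points $t_0<\dots<t_L$. Lagrange interpolation gives $f(0)=\sum_jw_jf(t_j)$ for all polynomials $f$ of degree at most $L$, where $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$. Both $w_j$ and $T(t_j)=\pm1$ alternate in sign. Therefore
\[
\sum_j|w_j|=|T(0)|=\frac12\Bigl[\Bigl(\frac{L+1}{L-1}\Bigr)^L+\Bigl(\frac{L-1}{L+1}\Bigr)^L\Bigr]\le\frac{9+1}2=5 .
\]
The signed measure $\delta_0-\sum_jw_j\delta_{t_j}$ annihilates all polynomials of degree at most $L$. Its positive and negative parts thus have equal mass, which is at most $3$. Normalize them to obtain $Q_1$ and $Q_0$.
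\end{proof}

\begin{proof}[Proof of part (c)]
\textbf{Step 1: the instance.} Put
\[
L=\lceil\log_2(4AY)\rceil\le2\ell,\qquad\beta=3/C,\qquad p=\min\Bigl\{1,\frac{I(Y-1)A}{16\beta Ln}\Bigr\},
\]
so that $\beta L^2\le1/2$. Let $u$ be uniform. Independently, let $y$ equal each of $1,\dots,Y-1$ with probability $p/(Y-1)$, and equal $Y$ with probability $1-p$.

For each $s$ with $y<Y$ and each $a$, draw $t_{s,a}$ independently, from $Q_0$ if $a$ is good at $u$ and from $Q_1$ if it is bad. For $y=Y$ set $t_{s,a}=1$. The logger picks $a$ uniformly, attacks with probability $\beta t_{s,a}$, and otherwise picks $b$ uniformly from $\{2,\dots,B\}$. The reward is
\[
r(s,a,b)=-\one\{b=1,\ t_{s,a}=0\}.
\]
In particular, every logged reward is $0$.

Again $V(\pi^\star,\cdot)=V(\cdot,\nu^\star)=0$. Good actions have $t_{s,a}\ge1$, so $C_1(\pi^\star)\le\max\{3/\beta,6(B-1)\}\le C$. Also $C_2(\nu^\star)\le2A\le C$. Let $F_{u,a}$ be the fraction of types $y<Y$ with $t_{s,a}=0$. Then
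\[
\Gap(\pi)=\frac pI\sum_{u,a}\pi(a\mid u)F_{u,a}\le p .
\]

\textbf{Step 2: the labels are hidden.} Fix $u$. Compare the true experiment with a reference experiment in which the labels are drawn as before, but every $t_{s,a}$ at $u$ with $y<Y$ is drawn from $Q_0$. Condition on the labels and on all pairs $(s_k,a_k)$, which have the same law in both experiments. The cells $(s,a)$ are then independent, and the number of attacks in a cell is a sufficient statistic. In a cell with $N$ rounds, the probability of $i$ attacks given $t$ is
\[
\binom Ni(\beta t)^i(1-\beta t)^{N-i}=\sum_{j\ge i}(-1)^{j-i}\binom Nj\binom ji(\beta t)^j .
\]
The terms with $j\le L$ have equal means under $Q_0$ and $Q_1$. Summing over $i$, the two mixtures are within total variation $\sum_{j>L}\binom Nj(2\beta L^2)^j$.

The count $N$ is binomial with mean $np/(I(Y-1)A)\le1/(16\beta L)$, so \eqref{eq:tail} applies. At most $AY$ cells differ between the experiments. Their joint laws of labels and data therefore satisfy $\mathrm{TV}\le AY2^{-L}\le1/4$.

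\textbf{Step 3: the gap.} Draw $\hat a\sim\hat\pi(\cdot\mid u)$. In the reference experiment the labels at $u$ are independent of the data, so $\hat a$ is bad with probability at least $1/2$. In the true experiment it is therefore bad with probability at least $1/4$.

By Hoeffding's inequality, some bad action at $u$ has $F_{u,a}<1/6$ with probability at most $Ae^{-(Y-1)/18}\le1/8$. Hence $\E F_{u,\hat a}\ge1/48$ for every $u$, and $\E\Gap(\hat\pi)\ge p/48$. Since $I(Y-1)\ge S/2$, we have $p\gtrsim\min\{1,CSA/(n\ell)\}$. Apply \eqref{eq:pz}.
\end{proof}

\subsubsection{Part (d): unknown beliefs}

\begin{proof}
The uniform logger has $C^\star\le AB$ in every game. It suffices to treat the two terms of $\varepsilon_n$ separately.

\textbf{Step 1: the term $I$.} Use two of the opponent's types, named $\pm1$. Let $u$ be uniform and let $\E[y\mid u]=\eta\sigma_u$, where the $\sigma_u$ are independent fair signs and $\eta=\min\{1/2,\sqrt{I/(8n)}\}$. Set $r(s,a,b)=y\,\one\{a=1\}$. Then
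\[
\Gap(\pi)=\frac\eta I\sum_u\psi\bigl(\sigma_u,\pi(1\mid u)\bigr)\le\eta .
\]
Flipping one $\sigma_u$ changes the law of the data by Kullback--Leibler divergence $\frac nI\eta\log\frac{1+\eta}{1-\eta}\le4n\eta^2/I\le1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. So $\E\Gap(\hat\pi)\ge\eta(1-\mathrm{TV})/2\ge\eta/4$, and \eqref{eq:pz} applies. This also covers the term $J$ when $Y<K_0+2$, since then $J\le(K_0+2)I$.

\textbf{Step 2: the term $J$.} Use Lemma~\ref{lem:test} with $K=Y-2\ge K_0$ and $m=n/(3MK)$. Let $c$ be uniform, and use two of Player~1's types, named $\pm1$. Player~2 has two special types $y_+$ and $y_-$, each of probability $1/3$, under which $x$ is a fair sign. Each of the other $K$ types has probability $1/(3K)$ and satisfies $\E[x\mid c,y]=\eta\theta_{c,y}$.

Under an attack, the action $a=1$ earns $-x$ if $y=y_-$ and $x$ otherwise. Without an attack it earns $0$. Every other action always earns $-\eta h\,\one\{y=y_+\}$. This reward function is deterministic and does not depend on $\theta$. The dataset can therefore be simulated from the observations in the lemma.

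Write $\hat\pi(1\mid c,\pm1)=p_c\pm d_c$. Three times the worst-case payoff of $\hat\pi$ in context $c$ equals
\[
\frac1K\sum_{y=1}^K\min\{0,\ d_c+\eta\theta_{c,y}p_c\}-|d_c|-\eta h(1-p_c).
\]
Since $\min\{0,d+\zeta\}\le\min\{0,\zeta\}+|d|$, this is at most $-\eta h+\eta p_cD_c$, with equality when $d_c=0$. The value of context $c$ is thus $(-\eta h+\eta\max\{D_c,0\})/3$, and $\Gap(\hat\pi)\ge G/3$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\end{document}
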